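# Exact Closed-Loop Representation with Logarithmically Many Generators for Safe Control under Tightly Bounded Random Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper reduces the size of the exact closed-loop representation used for data-based safe control of linear systems with prior knowledge. The existing constrained matrix zonotope grows linearly with the number $T$ of samples. We keep only the samples that shrink the set of consistent models, which preserves exactness for every gain without a rank condition, and we bound their number. Let $d$ be the dimension of the prior set. Suppose that the data are bounded and that the conditional density of the disturbance is comparable to the uniform density on the disturbance set. Then, for large $T$, $O(d^2\log T)$ samples are kept with high probability in every causal experiment, with or without excitation. For centrally symmetric disturbance sets, the count is $O(d^{3/2}\log T)$, which is sharp in both $d$ and $T$. Under persistent excitation, a second pruning leaves a number of samples bounded independently of $T$. The necessary and sufficient vertex-based linear program for $\lambda$-contractivity inherits these reductions.

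## I. Introduction

Data-driven safe control seeks a feedback that keeps the state in a safe set for every system that could have produced the measurements. Prior knowledge helps by excluding some of these systems. The cost of the design depends on how compactly the remaining ones can be described.

Building on [3], Theorem 1 of [1] represents all closed-loop systems consistent with data and prior knowledge by a constrained matrix zonotope. It requires a rank condition and a gain parametrized by the data. The representation has $s_\theta+Ts_w$ generators, where $s_\theta$ and $s_w$ are those of the prior and disturbance sets. (The count is printed as $s_\theta+s_w$ in [1]; the factor $T$ is explicit in the sequel [2].) The safety conditions of [1], [2] are sufficient. Necessary and sufficient conditions without prior knowledge are given in [4], and their size is also linear in $T$.

In set-membership identification, growth is controlled by deleting redundant constraints [5] or by outer approximations of fixed complexity [6]. The convergence results [7], [8] bound the diameter of the model set rather than its complexity. The closest work on sample counts is [9], which obtains logarithmic scaling for a selection rule based on the depth of each cut. It treats a row-wise outer approximation and assumes independent, identically distributed (i.i.d.) disturbances and persistent excitation. In stochastic geometry, the order $d^{1+\alpha/2}$ that appears below is known for the facet numbers of isotropic Poisson zero cells [10]. Regressors generated by a feedback system are in general neither independent nor isotropic.

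This paper bounds the size of the exact representation for arbitrary causal experiments. Exactness needs only bounded disturbances. The size bounds need random disturbances that fill the disturbance set (Assumption 3), and they depend logarithmically on the magnitude of the data. For bounded data and nearly uniform disturbances, Theorem 1 replaces the factor $T$ by $O(d^2\log T)$, and by $O(d^{3/2}\log T)$ for symmetric disturbance sets. It also covers a class of symmetric densities that vanish at the boundary. Theorem 2 removes the dependence on $T$ for nearly uniform disturbances and persistent excitation. Section IV gives the resulting design, and Section V gives lower bounds.

**Notations and Definitions.** The Euclidean or Frobenius norm is $\|\cdot\|$, and $\|x\|_V^2=x^\top Vx$. For a set $\mathcal Z$, we write $\mathcal Z-\mathcal Z=\{z-z':z,z'\in\mathcal Z\}$. Logarithms are natural. Standard facts of convex geometry are taken from [11]. We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $a$ with probability at most $1/a$.

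**Definition 1 (Constrained matrix zonotope)** [3]. For matrices $C,G_1,\dots,G_s$ of equal size,
$$\langle G,C,A_c,b_c\rangle=\Big\{C+\sum_{i=1}^s\zeta_iG_i:\ \|\zeta\|_\infty\le1,\ A_c\zeta=b_c\Big\}.$$
The $G_i$ are the generators, and the equality constraints are written in vectorized form. If $C$ is a vector, the set is a constrained zonotope. We write $G\circ N=[G_1N,\dots,G_sN]$.

## II. Problem Formulation

We study the system
$$x(t+1)=\theta^*z(t)+w(t),\qquad \theta^*=[A^*\ \ B^*],\qquad z(t)=\begin{bmatrix}x(t)\\u(t)\end{bmatrix},\tag{1}$$
where $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. Sample $t$ is the pair $(z(t),x(t+1))$, for $0\le t<T$.

**Assumption 1.** The fixed unknown matrix $\theta^*$ lies in $\mathcal M_{prior}=\langle G_\theta,C_\theta,A_\theta,b_\theta\rangle$, which has $s_\theta$ generators. The space $\mathcal L=\operatorname{span}(\mathcal M_{prior}-\mathcal M_{prior})$ has dimension $d\ge1$.

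**Assumption 2.** Every $w(t)$ lies in $\mathcal Z_w=\langle G_h,c_h,A_h,b_h\rangle$, which has $s_w$ generators.

Thus $d\le n(n+m)$ counts the parameters that the prior leaves unknown. The next assumption is used only to bound sizes. Exactness and safety never depend on it.

**Assumption 3.** The set $\mathcal Z_w$ has nonempty interior. There is a filtration $(\mathcal F_t)$ to which $z(t)$ is adapted. Given $\mathcal F_t$, the disturbance $w(t)$ has a density $p_t$ with
$$\sup(p_t/\varphi)\le\kappa\inf(p_t/\varphi)$$
on the interior of $\mathcal Z_w$. Here $\kappa\ge1$ is a constant, and $\varphi$ is a fixed probability density on $\mathcal Z_w$ of one of two types:

- **(U)** $\varphi$ is uniform.
- **(S)** $\mathcal Z_w$ is centrally symmetric and $\varphi\propto\psi^{\alpha-1}$, where $\alpha\ge1$ and $\psi\ge0$ is concave, symmetric about the center, and positive in the interior.

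In particular, $\varphi/\kappa\le p_t\le\kappa\varphi$. Uniform disturbances on a zonotope satisfy (S) with $\alpha=1$. Drawing the generator coefficients of a zonotope uniformly gives (S) with $\alpha=s_w-n+1$, by the Brunn–Minkowski inequality. The input may depend on the past in any way.

For an index set $\mathcal I$, let
$$\Sigma(\mathcal I)=\{\theta\in\mathcal M_{prior}:\ x(t+1)-\theta z(t)\in\mathcal Z_w\ \ \forall t\in\mathcal I\}.$$
Put $\Sigma_t=\Sigma(\{0,\dots,t-1\})$ and $\Sigma_T^K=\{A+BK:[A\ \ B]\in\Sigma_T\}$.

**Definition 2 (Informative sample).** Sample $t$ is informative if $\Sigma_{t+1}\ne\Sigma_t$. The set of informative indices $t<T$ is $\mathcal I_T$.

**Definition 3 (Contractive set).** For $\lambda\in(0,1]$, a gain $K$ makes $\mathcal P$ $\lambda$-contractive if $A_Kx+w\in\lambda\mathcal P$ for all $x\in\mathcal P$, $w\in\mathcal Z_w$ and $A_K\in\Sigma_T^K$. The case $\lambda=1$ is robust invariance.

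**Problem 1: Lossless Safe Control from Few Samples.** Select few samples that represent $\Sigma_T^K$ exactly for all $K$. From them, find a gain that makes a given safe polytope $\lambda$-contractive whenever one exists.

## III. Closed-Loop System Representation Using Informative Data and Prior Knowledge

For an index set $\mathcal I$, stack $\zeta^\theta\in\mathbb R^{s_\theta}$ and $\zeta^t\in\mathbb R^{s_w}$, $t\in\mathcal I$, into a vector $\zeta$. Let $A_{\mathcal I}\zeta=b_{\mathcal I}$ denote the equation $A_\theta\zeta^\theta=b_\theta$ together with
$$A_h\zeta^t=b_h,\qquad (G_\theta\circ z(t))\zeta^\theta+G_h\zeta^t=x(t+1)-C_\theta z(t)-c_h,\qquad t\in\mathcal I.\tag{2}$$
These are the constraints of our representation. Two lemmas are needed to bound their number.

Write $\mathcal Z_w=\{w:\sigma_j(w)\ge0\ \forall j\}$, with one function $\sigma_j(w)=o_j-f_j^\top w$ per facet and $\|f_j\|=1$. Let $a_j$ be the area of facet $j$ divided by $\operatorname{vol}\mathcal Z_w$. Define a norm and a margin by
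$$N(v)=\tfrac12\sum_ja_j|f_j^\top v|,\qquad \mu(w)=\max\{s\ge0:w+s(\mathcal Z_w-\mathcal Z_w)\subseteq\mathcal Z_w\}.$$
For a compact convex set $\mathcal D\ni0$, put
$$\rho_j=\max_{v\in\mathcal D}f_j^\top v,\qquad \xi(w)=\min_{j:\rho_j>0}\frac{\sigma_j(w)}{\rho_j},\tag{3}$$
with $\min\emptyset=\infty$. For $w\in\mathcal Z_w$, we have $w+\mathcal D\subseteq\mathcal Z_w$ if and only if $\xi(w)\ge1$. For $\rho_j>0$, let
$$\mathcal R_j(s)=\{w\in\mathcal Z_w:\xi(w)=\sigma_j(w)/\rho_j\le s\}.$$
For distinct $j$, these sets overlap only in null sets.

**Lemma 1.** Under Assumption 3, the following hold.

(a) $\operatorname{vol}\mathcal R_j(1)\le a_j\rho_j\operatorname{vol}\mathcal Z_w$. In case (S), $\int_{\mathcal R_j(s)}\varphi\ge s^\alpha\int_{\mathcal R_j(1)}\varphi$ for $0<s\le1$.

(b) If $w$ is uniform on $\mathcal Z_w$, then $\Pr(w+v\notin\mathcal Z_w)\ge1-e^{-N(v)}$.

(c) $\Pr(\mu(w(t))<s\mid\mathcal F_t)\le2\kappa n^2s$ for $s>0$.

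*Proof:* (a) Choose $v_j\in\mathcal D$ with $f_j^\top v_j=\rho_j$. The affine map
$$M_s(w)=w+(1-s)\frac{\sigma_j(w)}{\rho_j}v_j$$
has determinant $s$. For $w\in\mathcal R_j(1)$, we have $\sigma_i(M_sw)\ge s\xi(w)\rho_i$ for all $i$, with equality for $i=j$. Hence $M_s$ maps $\mathcal R_j(1)$ into $\mathcal R_j(s)$, and $M_0$ maps it into facet $j$.

Thus $\mathcal R_j(1)$ lies in a prism of height $\rho_j$ over that facet, which gives the first claim. Since $M_sw=sw+(1-s)M_0w$, concavity gives $\psi(M_sw)\ge s\psi(w)$. A change of variables gives the second claim.

(b) The function $F(s)=\Pr(w+sv\in\mathcal Z_w)$ is log-concave by the Brunn–Minkowski inequality, and $F(0)=1$. Its right derivative at $0$ is $-\sum_ja_j\max\{f_j^\top v,0\}$. This equals $-N(v)$ because $\sum_ja_jf_j=0$. Hence $F(1)\le e^{-N(v)}$.

(c) Place the origin at the centroid, so that $\mathcal Z_w-\mathcal Z_w\subseteq(n+1)\mathcal Z_w$. We may assume $r=1-(n+1)s>0$. Then $\mu\ge s$ on $r\mathcal Z_w$. Since $\varphi$ is nonincreasing along rays from the origin, this set has $\varphi$-mass at least $r^n$. The probability in question is therefore at most $\kappa(1-r^n)\le\kappa n(n+1)s\le2\kappa n^2s$. ∎

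The second lemma is the main step. It shows that random one-sided cuts control a quadratic form even when their directions are chosen adaptively. Its proof combines the branching of experts in [12] with the minimum-norm predictor of [13]. Set
$$k=\big\lceil2\cdot10^5\kappa d(62\sqrt d)^\alpha\big\rceil,\qquad c=10d/k.\tag{4}$$

**Lemma 2.** Let $(\mathcal H_t)$ be a filtration and $V_0\succ0$. Let $g_t\in\mathbb R^d$ be $\mathcal H_t$-measurable, let $(\varepsilon_t,\xi_t)\in\{\pm1\}\times[0,1]$ be $\mathcal H_{t+1}$-measurable, and put $V_{t+1}=V_t+cg_tg_t^\top$. Suppose that $g_t\ne0$ for at most $k$ steps, called active, and that at active steps
$$\|g_t\|_{V_t^{-1}}=1,\qquad \Pr(\varepsilon_t=e,\ \xi_t\le s\mid\mathcal H_t)\ge\frac{s^\alpha}{2\kappa}\quad(e=\pm1,\ 0<s\le1).\tag{5}$$
Then, with probability at least $63/64$, every pair $(l,\Delta)$ with
$$\|\Delta\|_{V_l}^2\le2,\qquad \varepsilon_tg_t^\top\Delta\le\xi_t\quad\forall t<l\tag{6}$$
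satisfies $\|\Delta\|_{V_l}^2\le\|\Delta\|_{V_0}^2+3/4$.

*Proof:* Let $J$ be the least integer with $4^J\ge960d$, so that $2^J<62\sqrt d$. Fix $j\in\{1,\dots,J\}$ and set
$$\eta=2^{-j},\qquad p=\frac{\eta^\alpha}{2\kappa},\qquad M=\frac2{\eta^2},\qquad \vartheta=8^{-(J-j+1)}.$$

*Step 1: A weighted family of convex sets.* Start with the single set $\mathbb R^d$, with weight $1$. At an inactive step, nothing changes. At an active step $t$, each member $\mathcal C$ computes $\hat y=g_t^\top\hat\Delta$, where $\hat\Delta$ minimizes $\|\cdot\|_{V_t}$ on $\mathcal C$. (Take $\hat y=0$ if $\mathcal C$ is empty.) The member is then replaced as follows.

- If $|\hat y|\ge2\eta$, it has one child, whose weight is multiplied by $1+p/2$. If $\varepsilon_t\hat y>0$ and $\xi_t\le\eta$, the child is *marked*, its set is $\mathcal C\cap\{\varepsilon_tg_t^\top\Delta\le\eta\}$, and its weight is further multiplied by $\vartheta$. Otherwise its set is $\mathcal C$.
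- If $|\hat y|<2\eta$, it has three children. One is an unchanged copy. The other two are *marked*, have sets $\mathcal C\cap\{\pm g_t^\top\Delta\ge3\eta\}$, and have their weights multiplied by $\vartheta p/2$.

By (5), the expected weight is multiplied by at most $(1+p/2)(1-p/2)\le1$ in the first case. In the second case, the weight is multiplied by $1+\vartheta p$. Hence the total weight $Z_t$, divided by $e^{\vartheta p}$ for each past active step, is a supermartingale. With probability at least $1-\vartheta^M$,
$$Z_t\le\vartheta^{-M}e^{\vartheta pk}\quad\text{for all }t.\tag{7}$$
Since $M\ge8$, this holds for all $j$ simultaneously with probability at least $1-\sum_{i\ge1}8^{-8i}>63/64$. We work on this event, which does not depend on $(l,\Delta)$.

*Step 2: Few marks.* Fix $(l,\Delta)$ satisfying (6). Optimality of $\hat\Delta$ gives
$$\|\Delta'\|_{V_t}^2\ge\|\hat\Delta\|_{V_t}^2+\|\Delta'-\hat\Delta\|_{V_t}^2\qquad\forall\Delta'\in\mathcal C.$$
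Every point $\Delta'$ of a marked child satisfies $\|\Delta'-\hat\Delta\|_{V_t}\ge|g_t^\top(\Delta'-\hat\Delta)|\ge\eta$. Along a line of descent the sets shrink and $V_t$ grows. The minimum squared norm therefore never decreases, and it increases by at least $\eta^2$ at each mark. By (6), a member at time $l$ that contains $\Delta$ has at most $M$ marks in its line.

*Step 3: Counting large projections.* Put $y_t=g_t^\top\Delta$, and let $n_j$ be the number of $t<l$ with $|y_t|\ge3\eta$. Let $Y_t$ be the total weight of the members containing $\Delta$, computed with all factors $\vartheta$ omitted.

Consider a member containing $\Delta$. In the first case of Step 1, its child contains $\Delta$ by (6). In the second case, the unchanged copy contains $\Delta$, and so does one marked child if $|y_t|\ge3\eta$. Thus $Y_t$ never decreases, and it grows by a factor of at least $1+p/2$ whenever $|y_t|\ge3\eta$. Step 2 and (7) give
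$$\vartheta^M(1+p/2)^{n_j}\le Z_l\le\vartheta^{-M}e^{\vartheta pk}.$$
Since $\log(1+p/2)\ge p/3$,
$$n_j\le3\vartheta k+\frac{6M}{p}\log\frac1\vartheta\le3k\,8^{-(J-j+1)}+50\kappa(J-j+1)2^{j(2+\alpha)}.$$

*Step 4: Summing over scales.* We have $|y_t|\le\|\Delta\|_{V_t}<3$. Each nonzero $|y_t|$ is therefore below $3\cdot2^{-J}$ or lies in $[3\cdot2^{-j},6\cdot2^{-j})$ for some $j$. Using $\sum_{i\ge0}(i+1)2^{-i\alpha}\le4$, we obtain
$$\sum_{t<l}y_t^2\le9k4^{-J}+36\sum_{j=1}^J4^{-j}n_j\le36k4^{-J}+7200\kappa2^{J\alpha}.$$
By (4) and the choice of $J$, each of the last two terms is at most $3/(8c)$. Finally, $\|\Delta\|_{V_l}^2=\|\Delta\|_{V_0}^2+c\sum_{t<l}y_t^2$. ∎

**Theorem 1.** Consider the system (1) under Assumptions 1 and 2.

(i) For every $K\in\mathbb R^{m\times n}$, with $\mathcal I=\mathcal I_T$ and $\bar K=\begin{bmatrix}I\\K\end{bmatrix}$,
$$\Sigma_T^K=\big\langle[G_\theta\circ\bar K\ \ \ 0],\ C_\theta\bar K,\ A_{\mathcal I},\ b_{\mathcal I}\big\rangle.\tag{8}$$
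This constrained matrix zonotope has $s_c=s_\theta+|\mathcal I_T|s_w$ generators.

(ii) Let Assumption 3 also hold. Let $\Lambda\ge0$ be the least number such that $(\theta-\theta')z(t)\in\Lambda(\mathcal Z_w-\mathcal Z_w)$ for all $\theta,\theta'\in\mathcal M_{prior}$ and $t<T$. For each $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$|\mathcal I_T|\le\Gamma\ell,\qquad \ell=\log\frac{4(1+\kappa n^2d\Lambda T)}{\delta},\tag{9}$$
where
$$\Gamma=\begin{cases}1024\,\kappa d^2&\text{in case (U)},\\ 10^6\,62^\alpha\,\kappa\,d^{1+\alpha/2}&\text{in case (S)}.\end{cases}$$

*Proof:* (i) A sample that is not informative leaves the model set unchanged. By induction, $\Sigma(\mathcal I_t)=\Sigma_t$ for all $t$. For $\|\zeta\|_\infty\le1$, the equations (2) express $x(t+1)-\theta z(t)\in\mathcal Z_w$, where $\theta=C_\theta+\sum_i\zeta_i^\theta G_{\theta i}$. Hence
$$\Sigma(\mathcal I)=\langle[G_\theta\ \ 0],C_\theta,A_{\mathcal I},b_{\mathcal I}\rangle$$
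for every $\mathcal I$. Right multiplication by $\bar K$ gives (8).

(ii) Identify $\mathcal L$ with $\mathbb R^d$. Put $\mathcal S_t=\theta^*-\Sigma_t$ and $\Phi_t\Delta=\Delta z(t)$. Then $0\in\mathcal S_t$ and
$$\mathcal S_{t+1}=\{\Delta\in\mathcal S_t:w(t)+\Phi_t\Delta\in\mathcal Z_w\}.$$
Almost surely all $w(t)$ are interior points, so every $\mathcal S_t$ has dimension $d$. By Lemma 1(c), with probability at least $1-\delta/2$,
$$\mu(w(t))\ge\mu_0:=\frac{\delta}{4\kappa n^2T}\qquad\forall t<T.\tag{10}$$
Note that $\ell\ge\log(4/\delta)$ and $\ell\ge\log(1+d\Lambda/\mu_0)$.

*Case (U).* We compare the probability of a cut with the expected loss of volume. Let $\chi_t$ indicate that sample $t$ is informative, and put $Y_t=1-\operatorname{vol}\mathcal S_{t+1}/\operatorname{vol}\mathcal S_t$. Condition on $\mathcal F_t$, take $\mathcal D=\Phi_t\mathcal S_t$ in (3), and put $\beta=\sum_ja_j\rho_j$. Suppose first that $w(t)$ is uniform. Lemma 1(a) gives $\mathbb E\chi_t\le\min\{1,\beta\}$.

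Let $\Delta$ be uniform on $\mathcal S_t$, and let $\rho_j>0$. The range of $f_j^\top\Phi_t\Delta$ has length at least $\rho_j$. Its density is at most $d/\rho_j$, because $\mathcal S_t$ contains the two cones that join any level section to points attaining the ends of the range. Hence $|f_j^\top\Phi_t\Delta|\le\rho_j/(8d)$ has probability at most $1/4$.

By Markov's inequality, with probability at least $1/2$, the indices $j$ for which this happens contribute at most $\beta/2$ to $\beta$. In that event $N(\Phi_t\Delta)\ge\beta/(32d)$. Fubini's theorem and Lemma 1(b) give
$$\mathbb EY_t\ge\tfrac12\big(1-e^{-\beta/(32d)}\big)\ge\frac{\min\{1,\beta\}}{128d}.$$
Passing from the uniform density to $p_t$ changes the ratio of the two expectations by a factor of at most $\kappa$. Therefore
$$\mathbb E[\chi_t\mid\mathcal F_t]\le128\kappa d\,\mathbb E[Y_t\mid\mathcal F_t].$$

Let $\nu=1/(512\kappa d)$. Since $e^{\nu\chi_t-Y_t}\le1-Y_t/2+2\nu\chi_t$, the process $\exp\sum_{i<t}(\nu\chi_i-Y_i)$ is a supermartingale. With probability at least $1-\delta/2$,
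$$\nu|\mathcal I_T|\le\sum_{t<T}Y_t+\log\frac2\delta\le\log\frac{\operatorname{vol}\mathcal S_0}{\operatorname{vol}\mathcal S_T}+\ell.$$
On (10), $\mathcal S_T\supseteq(1+\Lambda/\mu_0)^{-1}\mathcal S_0$. The right side is then at most $(d+1)\ell\le2d\ell$, which proves (9).

*Case (S).* We follow an ellipsoid $\mathcal E_V=\{\Delta:\|\Delta\|_V\le1\}$ that contains $\mathcal S_t$. It is used only in the analysis. Related determinant and ellipsoid potentials appear in [14], [15]. By John's theorem, we can choose coordinates on $\mathcal L$ such that
$$2(\mathcal S_0-\mathcal S_0)\subseteq\mathcal E_I\subseteq2\sqrt d\,(\mathcal S_0-\mathcal S_0).\tag{11}$$

Start with $V=I$. At time $t$, take $\mathcal D=\Phi_t\mathcal E_V$ in (3), so that $\rho_j=\|\Phi_t^\top f_j\|_{V^{-1}}$. Call the step active if $\xi(w(t))\le1$. In that case, let $j$ be the minimizing facet and set
$$\xi_t=\xi(w(t)),\qquad \varepsilon_tg_t=\Phi_t^\top f_j/\rho_j,\qquad V\leftarrow V+cg_tg_t^\top.$$
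The sign $\varepsilon_t$ records which of two opposite facets $j$ is, so $g_t$ depends only on the pair. At other steps, set $g_t=0$, $\xi_t=0$ and $\varepsilon_t=1$. Every $\Delta\in\mathcal S_{t+1}$ satisfies $\varepsilon_tg_t^\top\Delta\le\xi_t$.

Divide time into epochs. An epoch ends in *failure* as soon as $\mathcal S_{t+1}\not\subseteq\mathcal E_V$ after an update. Otherwise it ends in *success* after $k$ active steps. At the end of each epoch, replace $V$ by $V/8$.

An update multiplies squared norms by at most $1+c\le2$. By induction, $\mathcal S_t\subseteq\mathcal E_V$ before every step, and $\|\Delta\|_V^2\le1/4$ on $\mathcal S_t$ at the start of every epoch. In particular, every informative step is active.

Let $\mathcal H_t$ be generated by $\mathcal F_t$, by whether step $t$ is active and, if so, by the pair $\{j,\bar\jmath\}$ of opposite facets. By symmetry, $\mathcal R_j(1)$ and $\mathcal R_{\bar\jmath}(1)$ have the same $\varphi$-mass. For either facet $j$ of the pair, Lemma 1(a) gives
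$$\Pr(w(t)\in\mathcal R_j(s)\mid\mathcal H_t)\ge\frac{\int_{\mathcal R_j(s)}\varphi}{2\kappa\int_{\mathcal R_j(1)}\varphi}\ge\frac{s^\alpha}{2\kappa}.$$
Thus (5) holds within each epoch. A failure produces a point that satisfies (6) and whose squared norm has grown from at most $1/4$ to more than $1$. By Lemma 2, each epoch fails with conditional probability at most $1/64$.

The probability that at least half of the first $E$ epochs fail is therefore at most $2^E64^{-E/2}=4^{-E}$. The sum of these bounds over $E\ge2\log(4/\delta)$ is at most $\delta/2$. We exclude these events and assume (10).

Let $E$ be the number of epochs completed by time $T$. We claim that $E\le2\ell$. This is immediate if $E<2\log(4/\delta)$. Otherwise more than half of the epochs succeed. Each update multiplies $\det V$ by $1+c$, and $k\log(1+c)\ge9d$. After $E$ epochs,
$$\log\det V\ge E(4.5d-d\log8)\ge2dE.\tag{12}$$

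For an upper bound, let $\omega_j$ be the width of $\mathcal Z_w$ in direction $f_j$. At an active step, $\rho_j\ge\sigma_j(w(t))\ge\mu_0\omega_j$. By (11), $\|\Phi_t^\top f_j\|\le2\sqrt d\,\Lambda\omega_j$. Hence $\|g_t\|^2\le4b$, where $b=d\Lambda^2/\mu_0^2$.

An epoch adds at most $40db$ to the trace of $V$ before the division by $8$. By induction, $\operatorname{tr}V\le d(1+6b)$ after each epoch. Consequently
$$\log\det V\le d\log(1+6b)\le d(\log6+2\ell)\le4d\ell.$$
With (12), this gives $E\le2\ell$. Therefore $|\mathcal I_T|\le k(2\ell+1)\le3k\ell\le\Gamma\ell$. ∎

**Remark 1.** For the gains admitted in [1], the set (8) is the closed-loop set studied there, and it never has more than $s_\theta+Ts_w$ generators. It also covers all other gains. For example, if the recorded inputs are zero, the parametrization of [1] admits only $K=0$, however accurate the prior is. If the states and inputs stay in fixed bounded sets, then $\Lambda$ is bounded and (9) is logarithmic in $T$. Polynomially growing data give the same order, but exponentially growing data do not.

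**Remark 2.** The set $\mathcal I_T$ is computed online by the classical redundancy test (see [5] and [4, Remark 4]). Sample $t$ is kept exactly when
$$\min_{\theta\in\Sigma(\mathcal I_t)}\sigma_j\big(x(t+1)-\theta z(t)\big)<0$$
for some $j$. This takes one linear program per facet of $\mathcal Z_w$, and so $2n$ programs for a box. The test does not use $\kappa$, $\alpha$ or any discarded sample. The new result is the bound (9) on its output.

An old sample can become redundant later. Let $\mathcal I_T^\circ$ consist of those $t\in\mathcal I_T$ for which $x(t+1)-\theta z(t)$ lies on the boundary of $\mathcal Z_w$ for some $\theta\in\Sigma_T$.

**Theorem 2.** Under Assumptions 1 and 2, $\Sigma(\mathcal I_T^\circ)=\Sigma_T$, so (8) holds with $\mathcal I=\mathcal I_T^\circ$. Suppose also that Assumption 3 holds with uniform $\varphi$, and take $\Gamma$ from case (U) or, if $\mathcal Z_w$ is symmetric, from case (S) with $\alpha=1$. Fix $\gamma_1,\gamma_2>0$ and $t_0\ge1$. Let $\Omega$ be the event that, for all $\Delta\in\mathcal L$,
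$$\|\Delta z(t)\|\le\gamma_1\|\Delta\|\quad(t<T),\qquad \sum_{t<s}\|\Delta z(t)\|^2\ge\gamma_2s\|\Delta\|^2\quad(t_0\le s\le T).$$
There is a constant $C$, depending only on $\kappa,\gamma_1,\gamma_2,t_0,\mathcal M_{prior}$ and $\mathcal Z_w$, such that for all $T\ge1$ and $\delta\in(0,1)$,
$$\Pr\big(\Omega\text{ and }|\mathcal I_T^\circ|>4\Gamma\log(C/\delta)\big)\le\delta.$$

*Proof:* Suppose that $\theta\in\Sigma(\mathcal I_T^\circ)\setminus\Sigma_T$. Where the segment from $\theta^*$ to $\theta$ leaves $\Sigma_T$, some sample in $\mathcal I_T\setminus\mathcal I_T^\circ$ has its residual on the boundary. This contradicts the definition of $\mathcal I_T^\circ$ and proves exactness.

Below, $c_i$ and $C_i$ are positive constants with the same dependence as $C$.

*Step 1: Radius of the model set.* We claim that for each fixed $0\le s\le T$, outside an event of probability $\delta/3$, the event $\Omega$ implies
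$$\|\Delta\|\le\frac{C_1}{\delta(s+1)}\qquad\forall\Delta\in\mathcal S_s.\tag{13}$$
We use a covering argument of the kind found in [7]. Put $R=C_0/\delta$. For $s<\max\{t_0,R\}$, the claim follows from the boundedness of $\mathcal S_0$. Otherwise put $\rho=R/s\le1$ and
$$\tilde{\mathcal S}_t=\{\Delta\in\mathcal L:w(i)+\Delta z(i)\in\mathcal Z_w\ \ \forall i<t\}\supseteq\mathcal S_t.$$

By Lemma 1(c), outside an event of probability $\delta/6$, the event $\Omega$ implies that $\tilde{\mathcal S}_s$ contains the ball of radius $r=c_1\delta/s$ about $0$. If it also contains a point of norm $2\rho$, then it contains a ball of radius $r/2$ centered on the sphere of radius $\rho$. It then meets a fixed $r/2$-net of that sphere, which can be chosen with at most $(1+4\rho/r)^d$ points.

Fix a net point $\Delta$, and let $\pi_t=\Pr(w(t)+\Delta z(t)\notin\mathcal Z_w\mid\mathcal F_t)$. The process $\mathbf 1\{\Delta\in\tilde{\mathcal S}_t\}\exp\sum_{i<t}\pi_i$ is a supermartingale. On $\Omega$, Lemma 1(b) gives
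$$\pi_t\ge c_2\|\Delta z(t)\|\ge\frac{c_2\|\Delta z(t)\|^2}{\gamma_1\rho},\qquad\text{and so}\qquad\sum_{t<s}\pi_t\ge c_3R.$$
Thus the probability that $\Omega$ holds and some net point lies in $\tilde{\mathcal S}_s$ is at most $(1+4R/(c_1\delta))^de^{-c_3R}$. This is at most $\delta/6$ for large $C_0$, which proves (13).

*Step 2: Old samples.* Let $T_0=\lfloor c_4\delta^2T\rfloor$ with $c_4<1$, and use (13) at $s=T_0$ and at $s=T$. By Lemma 1(c), outside an event of probability $\delta/6$, every $w(t)$ with $t<T_0$ is at distance at least $c_5/(c_4\delta T)$ from the boundary. For small $c_4$, this exceeds $\gamma_1C_1/(\delta T)$. By (13) at $s=T$, no such $t$ belongs to $\mathcal I_T^\circ$.

*Step 3: Recent samples.* Condition on $\mathcal F_{T_0}$ and apply Theorem 1 to the remaining samples, with prior $\Sigma_{T_0}$ and failure probability $\delta/6$. By (13) at $s=T_0$, the corresponding $\Lambda$ satisfies $\Lambda T\le C_2/\delta^3$. Hence at most $\Gamma\log(C_3/\delta^4)\le4\Gamma\log(C/\delta)$ of these samples are informative. The excluded events have total probability at most $\delta$. ∎

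## IV. Robust Safe Control Design

Let the safe set be a bounded polytope $\mathcal P=\{x:H_sx\le h_s\}$, with rows $H_{sj}$, $j=1,\dots,q$, and vertices $v_1,\dots,v_{n_v}$. Every constrained zonotope can be written in this form. We apply the vertex and duality argument of [4] to the reduced representation.

Put $y_j=\max_{w\in\mathcal Z_w}H_{sj}w$. Let $r_{ji}(K)\in\mathbb R^{s_\theta+|\mathcal I|s_w}$ have entries $H_{sj}G_{\theta l}\bar Kv_i$ for $l\le s_\theta$, followed by zeros.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\mathcal I$ be $\mathcal I_T$ or $\mathcal I_T^\circ$. A gain $K$ makes $\mathcal P$ $\lambda$-contractive if and only if there are vectors $p_{ji}$ such that, for all $j$ and $i$,
$$H_{sj}C_\theta\bar Kv_i+b_{\mathcal I}^\top p_{ji}+\big\|r_{ji}(K)-A_{\mathcal I}^\top p_{ji}\big\|_1+y_j\le\lambda h_{sj}.\tag{14}$$
Minimizing $\lambda$ subject to (14) is a linear program. For fixed prior, disturbance and safe sets, it has $O(1+|\mathcal I|)$ variables and constraints.

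*Proof:* By convexity in $x$, contractivity is equivalent to $H_{sj}A_Kv_i+y_j\le\lambda h_{sj}$ for all $j$, all $i$ and all $A_K\in\Sigma_T^K$. By (8), the maximum of $H_{sj}A_Kv_i$ is
$$H_{sj}C_\theta\bar Kv_i+\max\{r_{ji}(K)^\top\zeta:\|\zeta\|_\infty\le1,\ A_{\mathcal I}\zeta=b_{\mathcal I}\}.$$
The inner program is bounded, and it is feasible because $\theta^*\in\Sigma_T$. By duality, its value is the attained minimum over $p$ of $b_{\mathcal I}^\top p+\|r_{ji}(K)-A_{\mathcal I}^\top p\|_1$. This gives (14). Both $\bar K$ and $r_{ji}(K)$ are affine in $K$, and each retained sample adds a fixed number of rows and columns to $A_{\mathcal I}$. ∎

**Remark 3.** Since (14) is necessary, no valid certificate for all consistent models achieves a smaller $\lambda$ with a linear gain, even if it uses all $T$ samples. An online design that is optimal at every time needs to be recomputed only at informative samples. Under Assumption 3, this happens at most $\Gamma\ell$ times with probability at least $1-\delta$. As in [4], the number of vertices can be exponential in $n$.

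## V. Tightness Examples

The examples below are analytical. In each, $n=1$, $A^*=0$ is known, and $\mathcal Z_w=[-1,1]$. Sample $t$ imposes $|w(t)+\Delta^\top u(t)|\le1$ on $\Delta=(B^*-B)^\top$. The intervals $\Sigma_T^K$ give the support function of $\Sigma_T$. Hence a selection $\mathcal I$ is exact for all gains if and only if $\Sigma(\mathcal I)=\Sigma_T$.

**Theorem 4.**

(a) For every $\alpha\ge1$ there is $c_\alpha>0$ with the following property. For every $d$, there is an experiment with bounded data that satisfies (S) with $\kappa=1$ and has
$$c_\alpha d^{1+\alpha/2}\log T\le\mathbb E|\mathcal I_T|\le c_\alpha^{-1}d^{1+\alpha/2}\log T\qquad\text{for all }T\ge4d^{2+\alpha}.$$
For these $T$, every exact selection has expected size at least $c_\alpha d^{1+\alpha/2}$.

(b) For $d=3$ and i.i.d. uniform disturbances, there is for each $T$ a causal input with $\|u(t)\|\le3$ such that, with probability tending to $1$, every exact selection has at least $(\frac14-o(1))\log T/\log\log T$ samples.

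(c) Without Assumption 3, all $T$ samples can be necessary, even for $d=2$ and bounded data.

*Proof:* (a) Take $m=d$ and the prior $B^*+[-1,1]^d$. Let the inputs be i.i.d. uniform on the unit sphere. Independently, let the disturbances be i.i.d. with density $\frac\alpha2(1-|w|)^{\alpha-1}$. The slack $s_t=1-|w(t)|$ satisfies $\Pr(s_t\le s)=s^\alpha$ on $[0,1]$.

Put $D=d^{1+\alpha/2}$, fix $t\ge D$, and let $\tau=(d/t)^{1/\alpha}\le d^{-1/2}$. The symmetric set
$$\mathcal Q=\{\Delta:\|\Delta\|_\infty\le d^{-1/2},\ |\Delta^\top u(i)|\le s_i\ \ \forall i<t\}$$
lies in $\mathcal S_t$ and in the unit ball.

Šidák's inequality [16] states that a centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Apply it with covariance $\tau^2I$, and let $F(y)$ be the standard normal measure of $[-y,y]$. Then
$$(2\pi\tau^2)^{-d/2}\operatorname{vol}\mathcal Q\ge F(1)^d\prod_{i<t}F(s_i/\tau).$$
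Moreover,
$$\mathbb E[-\log F(s_i/\tau)]\le C_\alpha\tau^\alpha,\qquad C_\alpha=-\int_0^\infty\alpha y^{\alpha-1}\log F(y)\,dy<\infty.$$
Since $t\tau^\alpha=d$ and $\sqrt{2\pi}F(1)>1$, Jensen's inequality gives $\mathbb E(\operatorname{vol}\mathcal Q)^{1/d}\ge\tau e^{-C_\alpha}$.

Let $h=\max_{\Delta\in\mathcal Q}\Delta^\top u(t)\le1$. By Urysohn's inequality, the spherical mean of a support function is at least the radius of the ball of equal volume. The unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence
$$\mathbb Eh\ge e^{-C_\alpha}\tau\sqrt{d/(2\pi e)}.$$
By the symmetry of $\mathcal Q$, sample $t$ is informative if $s_t<h$. Therefore
$$\Pr(\text{sample }t\text{ is informative})\ge\mathbb Eh^\alpha\ge(\mathbb Eh)^\alpha\ge c'_\alpha D/t.\tag{15}$$

Summing over $\lceil D\rceil\le t<T$ gives the lower bound, because $\lceil D\rceil\le\sqrt T$. The upper bound follows from (9) with $\delta=1/T$ and $\Lambda\le\sqrt d$.

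Finally, every exact selection contains each sample whose removal enlarges $\Sigma_T$. The constraints are exchangeable, so the expected number of such samples is $T$ times the probability that the last sample is informative. By (15), this is at least $c'_\alpha D$.

(b) Take the prior $B^*+[-4,4]^3$. Let $P$ be the largest integer with $2P^{4P}\le T$, so that $P=(\frac14+o(1))\log T/\log\log T$. Assume $P\ge2$, and put
$$\epsilon=\frac1{2P^2},\qquad p_i=\Big(\cos\frac{\pi i}P,\ \sin\frac{\pi i}P\Big).$$
The input law is tuned to $B^*$, so it can depend on past disturbances.

In phase $i=1,\dots,P$, apply $u=(-v_i,1)$ for $P^{4i}$ steps, starting from $v_1=0\in\mathbb R^2$. Let $s_i$ be the least value of $1-|w(t)|$ in the phase, and let $e_i$ be the sign of the minimizing disturbance. Set $v_{i+1}=v_i+e_is_ip_i$. Apply $u=0$ after the last phase, or as soon as some $s_{i+1}>\epsilon s_i$. All inputs then have norm at most $3$.

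The minima $s_i$ are independent, so
$$\Pr(s_{i+1}>\epsilon s_i)\le P^{4i}\,\mathbb Es_{i+1}/\epsilon\le2/P^2.$$
Hence, with probability at least $1-2/P$, we have $s_{i+1}\le\epsilon s_i$ for all $i$, and all $\|v_i\|\le2$.

On this event, fix a phase $l$. Put $\Delta'=(1+3\epsilon)p_l$ and $\Delta=(\Delta',v_{P+1}^\top\Delta')\in[-4,4]^3$. In phase $i$, we have $\Delta^\top u=\sum_{j\ge i}e_js_jp_j^\top\Delta'$, and so
$$\Big|\frac{e_i\Delta^\top u}{(1+3\epsilon)s_i}-p_i^\top p_l\Big|\le2\epsilon.$$
For $i\ne l$, we have $|p_i^\top p_l|\le\cos(\pi/P)\le1-8\epsilon$. Thus $|\Delta^\top u|\le(1+3\epsilon)(1-6\epsilon)s_i<s_i$, and all constraints of phase $i$ hold. For $i=l$, we have $e_l\Delta^\top u\ge(1+3\epsilon)(1-2\epsilon)s_l>s_l$, so a constraint of phase $l$ fails. Every exact selection therefore contains a sample from each of the $P$ phases.

(c) Take $w\equiv0$, the prior $B^*+[-2,2]^2$, and $u(t)=(\cos\frac{\pi t}T,\sin\frac{\pi t}T)$. For small $\epsilon>0$, the point $\Delta=(1+\epsilon)u(t)$ violates sample $t$ and no other. ∎

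Part (a) counts changes of the model set itself, so its bound on updates applies to every exact online representation. The lower bounds on storage concern selections of samples, not arbitrary encodings.

## VI. Conclusion

For bounded data and disturbances satisfying Assumption 3, the closed-loop systems consistent with data and prior knowledge have, with high probability, an exact representation with logarithmically many generators. This holds for every causal experiment and gives a lossless safe control design of corresponding size. For symmetric disturbance sets, the order $d^{1+\alpha/2}\log T$ of the number of informative samples is optimal. For nearly uniform disturbances, persistent excitation removes the dependence of the final size on $T$.

The constants are large and were not optimized. For nearly uniform disturbances on nonsymmetric sets, the best exponent of $d$ lies between $3/2$ and $2$ and is not determined here. Loose disturbance bounds preserve exactness and safety but are not covered by the size bounds.
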